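\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{rules}{Rule}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\In}{in}
\DeclareMathOperator{\Out}{out}

\begin{document}

\noindent{\Large\bf Graded domination and the parameter dependence of fixed points in competitive threshold-linear networks}

\medskip
\noindent Claude. Autonomous unpublished manuscript

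\bigskip
\noindent{\bf Abstract.}
Curto, Geneson and Morrison characterized the fixed point supports of a single nondegenerate competitive threshold-linear network (TLN), by sign conditions and by domination. We give characterizations that hold across an entire open segment of competitive TLNs with uniform input, with no nondegeneracy hypothesis. A set of neurons fails to be a support throughout a neighborhood of the segment if and only if it has a strict \emph{domination chain}. It supports a continuous branch of fixed points, with all other neurons strictly below threshold, if and only if it has a \emph{balance chain}. For combinatorial TLNs (CTLNs), chains are counting rules on the graph that extend graphical domination and uniform in-degree. We also prove a converse to the sign conditions for CTLNs. With it we classify, up to finitely many points, the sets of values of $\lambda=\varepsilon/(\varepsilon+\delta)$ on which a support can be present. They are the finite unions of open intervals whose endpoints in $(0,1/2)$ are algebraic integers with no conjugate in the union, and all occur for oriented graphs. Parameter independence already fails for a tournament on six nodes. An oriented graph on $n$ nodes can have $2^{n-O(n/\log n)}$ parameter regimes, while no graph has more than $n^22^n$.

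\tableofcontents

\section{Introduction}

A threshold-linear network (TLN) on $n$ neurons is the dynamical system
\begin{equation}\label{eq:tln}
\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+b_i\Big]_+,\qquad i\in[n]=\{1,\dots,n\},
\end{equation}
where $[y]_+=\max\{y,0\}$. It is \emph{competitive} if $W_{ij}\le0$, $W_{ii}=0$ and $b_i\ge 0$. Unless stated otherwise, our networks are competitive and have uniform input $b=\theta\one$ with $\theta>0$. The \emph{support} of a fixed point is its set of active neurons, and $\FP(W)$ denotes the family of all supports.

The theory of these supports began with stable fixed points of symmetric networks \cite{HSS,CM16}. Curto, Geneson and Morrison \cite{CGM} gave two characterizations of all supports of a nondegenerate competitive TLN. One uses the signs of certain Cramer determinants. The other, general domination, uses their absolute values. Their main application was to \emph{combinatorial} TLNs (CTLNs) \cite{MDIC}, where a simple directed graph $G$ prescribes, for $i\ne j$,
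\[
W_{ij}=\begin{cases}-1+\varepsilon&\text{if } j\to i,\\ -1-\delta&\text{if } j\not\to i,\end{cases}
\]
with parameters in the \emph{legal range} $\delta>0$, $0<\varepsilon<\delta/(\delta+1)$. They obtained graph rules that decide, in special situations and for all legal parameters at once, whether a set is a support. Further rules appear in \cite{PLCM,CM23}. The effect of varying all entries of $W$ is studied in \cite{CLM19,CLM20}, and the effect of $\varepsilon$ and $\delta$ on stability in \cite{CGM24,Gen,Liu}.

The characterizations in \cite{CGM} are exact, but treat one network at a time. The graph rules treat a family of networks, but cover only special cases. This leaves two questions, both raised in \cite{CGM}. Which graph rules are missing? And how far can the supports depend on the parameters? It is shown there that they do not depend on the parameters for oriented graphs (those without bidirectional edges) on at most five nodes, and the case of larger oriented graphs is left open.

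Our first result, Theorem~\ref{thm:main}, gives necessary and sufficient conditions along a whole segment of networks, degenerate ones included. The conditions involve no determinants. For CTLNs they become two graph rules, which certify every parameter-independent statement $\sigma\in\FP$ or $\sigma\notin\FP$ that holds in the strict sense of Definition~\ref{def:excluded}. The strictness matters only at degenerate parameter values, but it cannot be dropped (Example~\ref{ex:touch}).

Our second result is a converse to the sign conditions. For a CTLN, the Cramer determinants are positive multiples of monic integer polynomials in $\lambda=\varepsilon/(\varepsilon+\delta)$, and the signs of any finite list of such polynomials are realized by some graph (Theorem~\ref{thm:signs}). From the same construction we classify, up to finitely many values of $\lambda$, the parameter sets on which a support can be present (Theorem~\ref{thm:windows}), and the ways in which all supports together can vary on a marked set of nodes (Theorem~\ref{thm:diagrams}). We also show that the maximum number of parameter regimes on $n$ nodes is $2^{n-o(n)}$, even for oriented graphs (Theorem~\ref{thm:regimes}), and that the five-node bound of \cite{CGM} is sharp (Example~\ref{ex:tournament}).

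Several ingredients come from earlier work. Geneson \cite{Gen} removes the all-ones part of the weight matrix when testing permitted motifs, and uses a congruence to show that the determinants are nonzero at one rational value of $\delta/\varepsilon$. Section~\ref{sec:ctln} starts from the same ideas. Replacing integer weights by copies of nodes is standard, and is used for CTLNs by Liu \cite{Liu}. Theorem~\ref{thm:main} combines linear programming duality with P\'olya's theorem \cite{Polya}. The principle that pointwise solvable strict inequalities have polynomial solutions is known in other settings \cite{Bliman,EMT}, and we prove the version we need. Our realization theorems are in the spirit of universality results for Nash equilibria \cite{Datta,VV}, and the count of regimes uses the coin-weighing argument of Erd\H{o}s and R\'enyi \cite{ER}.

The paper is arranged as follows. Section~\ref{sec:tln} gives background and states Theorem~\ref{thm:main}. Section~\ref{sec:ctln} treats sign conditions for CTLNs, and Section~\ref{sec:rules} presents the graph rules. Section~\ref{sec:blocks} contains the results on parameter dependence and the constructions behind them. The proofs about chains are in Section~\ref{sec:chains}.

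\section{Fixed points of families of TLNs}\label{sec:tln}

\subsection{Background}

We write $J$ for the all-ones matrix, $e_i$ for the standard basis vectors, and $\one_\sigma$ for the indicator vector of $\sigma$. Inequalities between vectors are entrywise. A subscript $\sigma$ on a matrix denotes a principal submatrix, and $(M_i;b)$ is $M$ with column $i$ replaced by $b$. Following \cite{CGM}, put
\[
s_i^\sigma=\det\big((I-W_{\sigma\cup\{i\}})_i;\theta\one\big).
\]
The network is \emph{nondegenerate} if all $s_i^\sigma$ and all $\det(I-W_\sigma)$ are nonzero. Candidate supports $\sigma$ are always nonempty.

\begin{theorem}[sign conditions and parity \cite{CGM,MDIC}]\label{thm:old}
For a nondegenerate competitive TLN, $\sigma\in\FP(W)$ if and only if $\sgn s_i^\sigma=\sgn s_j^\sigma=-\sgn s_k^\sigma$ for all $i,j\in\sigma$ and $k\notin\sigma$. Moreover, $|\FP(W)|$ is odd.
\end{theorem}

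When $\sigma=[n]$, only the first equality of signs is required. To include degenerate networks we use the following notion, which is that of a symmetric Nash equilibrium in which all strategies in $\sigma$ are best responses.

\begin{definition}
A \emph{$\sigma$-solution} of a real $n\times n$ matrix $M$ is a nonzero $x\ge0$ with $\supp x\subseteq\sigma$ and
\[
(Mx)_j\ge(Mx)_k\quad\text{for all } j\in\sigma,\ k\in[n].
\]
It is \emph{full} if $\supp x=\sigma$. It is \emph{strict} if it is full and the inequalities with $k\notin\sigma$ are strict.
\end{definition}

These notions do not change when $M$ is replaced by $aM+cJ$ with $a>0$.

\begin{lemma}\label{lem:basic}
Let $M$ have nonpositive entries and negative diagonal. Its $\sigma$-solutions are the positive multiples of the vectors $x\ge0$ with $\supp x\subseteq\sigma$ that satisfy $Mx+\one\le0$, with equality on $\sigma$. In particular, $\sigma\in\FP(W)$ if and only if $W-I$ has a full $\sigma$-solution.
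\end{lemma}

\begin{proof}
For a $\sigma$-solution, $Mx$ is constant on $\sigma$. The constant is negative, as we see at any index in $\supp x$, so we can scale it to $-1$. The reverse inclusion is clear. Finally, $x$ is a fixed point of \eqref{eq:tln} exactly when $x\ge0$ and $(W-I)x+\theta\one\le0$, with equality on $\supp x$.
\end{proof}

If $W$ is nondegenerate, every $\sigma$-solution of $W-I$ is strict. Indeed, it is full by Cramer's rule, and equality at some $k\notin\sigma$ would make it a $(\sigma\cup\{k\})$-solution that is not full.

\subsection{Graded domination}

Fix real $n\times n$ matrices $M^0,M^1$, and let
\[
M(z)=M^0+zM^1,\qquad z>0.
\]
If $M^0=W^0-I$ and $M^1=W^1-I$ for competitive $W^0,W^1$, this describes the open segment of networks $(W^0+zW^1)/(1+z)$.

\begin{definition}\label{def:excluded}
The set $\sigma$ is \emph{excluded} if no $M(z)$ has a $\sigma$-solution. It is \emph{persistent} if there is a continuous map $z\mapsto x(z)$ on $(0,\infty)$ such that $x(z)$ is a strict $\sigma$-solution of $M(z)$.
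\end{definition}

For a segment, a persistent set supports a continuous branch of fixed points at which the other neurons are strictly below threshold. An excluded set is one that is not a support of any competitive TLN $(W,b)$ in some neighborhood of the segment, where $b$ need not be uniform. To see this, scale a $\sigma$-solution $x$ to be a fixed point. Then for $\eta>0$, $x+\eta\one_\sigma$ is a fixed point with support $\sigma$ for the input $\theta\one-\eta(W-I)\one_\sigma$. Conversely, fixed points of competitive networks satisfy $0\le x\le b$, so fixed points with support $\sigma$ of networks tending to $(W,\theta\one)$ accumulate at a $\sigma$-solution.

\begin{definition}[chains]\label{def:chains}
In the following, vectors with index $-1$ or $d+1$ in a chain are zero.

A \emph{domination chain} of order $d$ for $\sigma$ is a sequence $y^0,\dots,y^d\in\RR^n$, each with coordinate sum $0$ and nonnegative outside $\sigma$, such that the numbers
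\[
v_i^a=\big((y^a)^TM^0+(y^{a-1})^TM^1\big)_i\qquad(i\in\sigma,\ 0\le a\le d+1)
\]
are nonnegative and not all zero. It is \emph{strict} if for each $i\in\sigma$ some $v_i^a$ is positive.

A \emph{balance chain} of order $d$ for $\sigma$ is a sequence of vectors $x^0,\dots,x^d\ge0$, whose supports have union $\sigma$, such that the vectors
\[
r^a=M^0x^a+M^1x^{a-1}\qquad(0\le a\le d+1)
\]
satisfy $r^a_j\ge r^a_k$ for all $j\in\sigma$ and $k\in[n]$. For each $k\notin\sigma$, the inequality must be strict for at least one $a$.
\end{definition}

\begin{theorem}[graded domination]\label{thm:main}
Let $M^0,M^1$ be real $n\times n$ matrices and let $\sigma\subseteq[n]$ be nonempty.
\begin{itemize}
\item[(a)] If $\sigma$ has a domination chain, then no $M(z)$ has a full $\sigma$-solution.
\item[(b)] $\sigma$ is excluded if and only if it has a strict domination chain.
\item[(c)] $\sigma$ is persistent if and only if it has a balance chain.
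\end{itemize}
If $M^0$ and $M^1$ are rational, the chains can be taken to be integral.
\end{theorem}

General domination in \cite{CGM} compares two rows of $W-I$ after weighting the columns by the $|s_i^\sigma|$, which change from network to network. A domination chain weights the rows and compares them one column at a time, and a single chain serves the whole segment. We prove Theorem~\ref{thm:main} in Section~\ref{sec:mainproof}.

\section{Fixed points of CTLNs across the legal range}\label{sec:ctln}

\subsection{Reduction to one parameter}

Let $A_{ij}=1$ if $j\to i$ in $G$, and $A_{ij}=0$ otherwise. Let $B=J-I-A$ be the matrix of non-edges, and set
\[
\lambda=\frac{\varepsilon}{\varepsilon+\delta},\qquad t=1-\lambda,\qquad z=\frac1\lambda-2 .
\]
Legal parameters have $\delta/\varepsilon>1$, and every such ratio is legal for small $\delta$. Hence $\lambda$ ranges over $\Lambda=(0,\frac12)$, and $z$ over $(0,\infty)$. Since
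\[
W-I=-(1-\varepsilon)J-(\varepsilon+\delta)(\lambda I+B),
\]
the matrix $W-I$ has the same $\sigma$-solutions as each of
\begin{equation}\label{eq:three}
-(\lambda I+B),\qquad A+tI=J-(\lambda I+B),\qquad (2A+I)+z(A+I)=\lambda^{-1}(A+tI).
\end{equation}
The supports therefore depend only on $G$ and $\lambda$, and we denote their family by $\FP(G,\lambda)$. By Lemma~\ref{lem:basic} for the first matrix, they are the supports of the solutions of
\begin{equation}\label{eq:B}
\lambda x_i=\Big[1-\sum_j B_{ij}x_j\Big]_+,\qquad i\in[n].
\end{equation}
Using the second matrix, $\sigma\in\FP(G,\lambda)$ if and only if some $x\ge0$ with support $\sigma$ satisfies
\begin{equation}\label{eq:A}
tx_i+\sum_{j\to i}x_j=1\quad(i\in\sigma),\qquad\qquad\sum_{j\to k}x_j\le1\quad(k\notin\sigma).
\end{equation}

\subsection{Polynomial sign conditions}

Define
\[
p_i^\sigma(\lambda)=\det\big((\lambda I+B_{\sigma\cup\{i\}})_i;\one\big),\qquad \Delta^\sigma(\lambda)=\det(\lambda I+B_\sigma),
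\]
and let $E(G)$ be the set of zeros in $\Lambda$ of all these polynomials.

\begin{theorem}[polynomial sign conditions and their converse]\label{thm:signs}\
\begin{itemize}
\item[(a)] Each $p_i^\sigma$ is a monic integer polynomial of degree $|\sigma\setminus\{i\}|$, and $s_i^\sigma=\theta(\varepsilon+\delta)^{|\sigma\setminus\{i\}|}p_i^\sigma(\lambda)$. The set $E(G)$ is finite and consists of algebraic integers.
\item[(b)] Let $\lambda\in\Lambda\setminus E(G)$, as is the case whenever $\delta/\varepsilon$ is rational. Then $|\FP(G,\lambda)|$ is odd, and $\sigma\in\FP(G,\lambda)$ if and only if
\[
\sgn p_i^\sigma(\lambda)=\sgn p_j^\sigma(\lambda)=-\sgn p_k^\sigma(\lambda)\quad\text{for all } i,j\in\sigma,\ k\notin\sigma.
\]
\item[(c)] Conversely, let $g_1,\dots,g_r\in\ZZ[\lambda]$ be monic. There is a graph with node set $\sigma\sqcup\{k_1,\dots,k_r\}$ such that, everywhere on $\Lambda$, $p_i^\sigma>0$ for all $i\in\sigma$ and $\sgn p_{k_l}^\sigma=\sgn g_l$ for all $l$.
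\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
In both determinants, the product of the diagonal entries is the only term of top degree. So $p_i^\sigma$ and $\Delta^\sigma$ are monic. In the determinant defining $s_i^\sigma$, the constant column can be used to remove $(1-\varepsilon)\one$ from every other column, which gives the formula in (a).

A rational number in $\Lambda$ is not an algebraic integer. For $\lambda\notin E(G)$, the competitive TLN with matrix $-B/\lambda$ is nondegenerate. Its supports are $\FP(G,\lambda)$ by \eqref{eq:three}, and its Cramer determinants are positive multiples of the $p_i^\sigma(\lambda)$. Now apply Theorem~\ref{thm:old}.
\end{proof}

Part (c) is proved in Section~\ref{sec:weighted}. Note that for $\lambda\notin E(G)$, the condition that $(A_\sigma+tI)x$ be a constant vector determines $x$ up to scale, because $\lambda I+B_\sigma$ is invertible.

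\begin{example}[a tournament on six nodes]\label{ex:tournament}
Let $G$ have the edges
\[
1\to2\to3\to1,\qquad \{1,2,3\}\to4\to5\to\{1,2,3\},\qquad\{1,2,4\}\to6\to\{3,5\},
\]
and let $\sigma=\{1,\dots,5\}$. The positive values
\[
x_1=x_2=x_3=t^2-t+1,\qquad x_4=t^2-2t+3,\qquad x_5=t^2+2,
\]
with $x_6=0$, give $tx_i+\sum_{j\to i}x_j=t^3+t^2+3$ for every $i\in\sigma$. Node $6$ receives $3t^2-4t+5$. So for rational $t$, the set $\sigma$ is a support if and only if $t^3-2t^2+4t-2\ge0$. This cubic equals $2/27$ at $(\varepsilon,\delta)=(0.25,0.5)$ and $-13/125$ at $(\varepsilon,\delta)=(0.2,0.3)$, and both pairs are legal. Thus the parameter independence proved in \cite{CGM} for oriented graphs on at most five nodes fails on six.
\end{example}

\section{Graded graph rules for CTLNs}\label{sec:rules}

By \eqref{eq:three}, the whole legal range is described by $M^0=2A+I$ and $M^1=A+I$. The words excluded and persistent now refer to these matrices. For a labeling $y$ of the nodes by integers, write
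\[
\Out_i(y)=\sum_{k:\,i\to k}y_k,\qquad\In_i(y)=\sum_{j:\,j\to i}y_j .
\]
Theorem~\ref{thm:main} gives two rules. As before, labelings with index $-1$ or $d+1$ are zero.

\begin{rules}[graded domination]\label{rule:dom}
Let $y^0,\dots,y^d$ be integer labelings, each with sum $0$ and nonnegative outside $\sigma$. Suppose that
\[
v_i^a=\Out_i(2y^a+y^{a-1})+y_i^a+y_i^{a-1}\ge0\qquad(i\in\sigma,\ 0\le a\le d+1),
\]
with at least one strict inequality. Then $\sigma\notin\FP(G,\lambda)$ for all $\lambda\in\Lambda$.
\end{rules}

\begin{rules}[graded in-degree]\label{rule:bal}
Let $x^0,\dots,x^d$ be nonnegative integer labelings whose supports have union $\sigma$. Suppose that for each $0\le a\le d+1$, the count
\[
r_i^a=\In_i(2x^a+x^{a-1})+x_i^a+x_i^{a-1}
\]
is constant on $\sigma$ and no larger outside $\sigma$, and that each node outside $\sigma$ has a smaller count for some $a$. Then $\sigma\in\FP(G,\lambda)$ for all $\lambda\in\Lambda$.
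\end{rules}

\begin{corollary}[completeness]
Rule~\ref{rule:dom} applies to every excluded set. Rule~\ref{rule:bal} applies exactly to the persistent sets.
\end{corollary}

Two rules of \cite{CGM} appear at order $0$. For $j\in\sigma$ and $y^0=e_k-e_j$, Rule~\ref{rule:dom} asks that $j\to k$, that $k\not\to j$ if $k\in\sigma$, and that $i\to j$ imply $i\to k$ for $i\in\sigma\setminus\{j,k\}$. This is graphical domination of $j$ by $k$. For $x^0=\one_\sigma$, Rule~\ref{rule:bal} asks that all nodes of $\sigma$ receive the same number of edges from $\sigma$, and that no other node receive more. This is the survival condition for uniform in-degree.

\begin{example}
Let $\sigma=\{1,2,3,4\}$ be the butterfly graph, $\{1,4\}\to2\to3\to\{1,4\}$, and add the edges $\{1,2\}\to5$. No graphical domination applies here, and survival was decided in \cite{CGM} by computing determinants. The labelings
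\[
x^0=(3,5,7,3,0),\qquad x^1=(3,4,7,3,0),\qquad x^2=(1,1,2,1,0)
\]
give the counts $17,27,15,3$ at each node of $\sigma$, and $16,22,11,2$ at node $5$. So Rule~\ref{rule:bal} applies.

Next let $\sigma$ be the cycle $1\to2\to3\to4\to1$, and add $\{1,3\}\to5$. For $y^0=(1,-2,1,-2,2)$ and $y^1=(1,-1,1,-1,0)$ we get $v^0=(1,0,1,0)$ and $v^1=v^2=0$, so Rule~\ref{rule:dom} applies. Order $0$ does not suffice. There $v^1_2+v^1_4\ge0$ forces $y^0_5=0$, and the labeling would then rule out $\sigma$ in the cycle alone, where it is a support.
\end{example}

In fact, no polynomial bound on the order is enough. The following is proved in Section~\ref{sec:order}.

\begin{proposition}[order]\label{prop:order}
There is a constant $c>0$ and there are graphs on arbitrarily large numbers $n$ of nodes, each with an excluded set for which every domination chain has order at least $2^{cn}$.
\end{proposition}

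\section{Building blocks for parameter dependence}\label{sec:blocks}

\subsection{Windows, diagrams and regimes}

We now turn to supports that do depend on $\lambda$. By Theorem~\ref{thm:signs}, the set $\{\lambda:\sigma\in\FP(G,\lambda)\}$ agrees, up to finitely many points, with a unique finite union of open intervals having pairwise disjoint closures. We call this union the \emph{window} of $\sigma$.

\begin{theorem}[windows]\label{thm:windows}
Let $U\subseteq\Lambda$ be a finite union of open intervals with pairwise disjoint closures. The following are equivalent.
\begin{enumerate}
\item $U$ is the window of some set in some graph.
\item $U=\{\lambda:\sigma\in\FP(G,\lambda)\}$ for some oriented graph $G$ and some $\sigma$.
\item Every endpoint of $U$ in $\Lambda$ is an algebraic integer with no Galois conjugate in $U$.
\end{enumerate}
\end{theorem}

\begin{example}
The irreducible polynomial $\lambda^3-(3\lambda-1)^2$ has two roots in $\Lambda$, say $\alpha<\frac13<\alpha'$. Some oriented graph has a support that is present exactly for $\lambda<\alpha$. No graph has a support that is present exactly for $\lambda<\alpha'$.
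\end{example}

The obstruction from conjugates disappears if we observe only some of the nodes. Parity and integrality are then the only constraints.

\begin{theorem}[diagrams]\label{thm:diagrams}
Let $m\ge0$. Let $0=\alpha_0<\dots<\alpha_r=\frac12$, where $\alpha_1,\dots,\alpha_{r-1}$ are algebraic integers, and let $\mathcal F_1,\dots,\mathcal F_r$ be multisets of subsets of $[m]$, each of odd size. There is a graph $G$, whose node set contains $[m]$, such that
\[
\{\sigma\cap[m]:\sigma\in\FP(G,\lambda)\}=\mathcal F_j\quad\text{as multisets}
\]
for each $j$ and all but finitely many $\lambda\in(\alpha_{j-1},\alpha_j)$. Conversely, every graph whose node set contains $[m]$ has such a description.
\end{theorem}

Taking $m=0$, the functions $\lambda\mapsto|\FP(G,\lambda)|$ are, up to finitely many points, exactly the step functions with positive odd values and finitely many jumps, all at algebraic integers.

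Finally, define the \emph{number of regimes} of $G$ to be the number of different families $\FP(G,\lambda)$ with $\lambda\in\Lambda\setminus E(G)$.

\begin{theorem}[regimes]\label{thm:regimes}
A graph on $n$ nodes has at most $1+n(n-1)2^{n-2}$ regimes. There are oriented graphs on $n$ nodes with at least $2^{n-O(n/\log n)}$ regimes.
\end{theorem}

\subsection{Lemmas on weighted networks}\label{sec:weighted}

A \emph{weighted network} is a square matrix $C$ of nonnegative integers. Its \emph{solutions} at $\lambda\in\Lambda$ are the solutions of
\begin{equation}\label{eq:C}
(\lambda+C_{ii})\,x_i=\Big[1-\sum_{j\ne i}C_{ij}x_j\Big]_+ .
\end{equation}
We say that $j$ \emph{inhibits} $i$ with weight $C_{ij}$, call $C_{ii}$ the \emph{self-weight}, and call the expression inside the bracket the \emph{drive} of $i$. Weights that we do not mention are zero. The network is \emph{acyclic} if $C$ is triangular for some ordering of the nodes. An acyclic network has exactly one solution.

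\begin{lemma}[removing weights]\label{lem:lift}
For every weighted network $C$ there is a graph, with nodes partitioned into nonempty classes $V_i$, with the following property. For every $\lambda\in\Lambda$, the solutions of \eqref{eq:B} are exactly the vectors that are constant on classes and whose class values solve \eqref{eq:C}. Here $|V_i|=\max\{1,3K_i\}$, where $K_i=\max_jC_{ji}$.
\end{lemma}

\begin{proof}
We specify the entries of $B$ that equal $1$, again calling them inhibitions. If $K_i=0$, let $V_i$ be a single node. Otherwise let $V_i=\{i\}\times\ZZ_3\times[K_i]$, and let $(i,a,c)$ be inhibited by $(i,a-1,c')$ for all $c'\le C_{ii}$. For $j\ne i$, choose $C_{ij}$ nodes of $V_j$ and let them inhibit all of $V_i$.

In a solution of \eqref{eq:B}, all nodes of $V_i$ receive the same inhibition from outside $V_i$, say $1-h$. If $K_i>0$, the value $\xi_a$ at $(i,a,c)$ is thus independent of $c$, and $\xi_a=\psi(\xi_{a-1})$, where $\psi(\xi)=[h-C_{ii}\xi]_+/\lambda$. Each $\xi_a$ is a fixed point of the nonincreasing map $\psi\circ\psi\circ\psi$, which has at most one. So the $\xi_a$ are equal. The equation $\xi=\psi(\xi)$ is equivalent to $(\lambda+C_{ii})\xi=[h]_+$, which gives both directions of the claim.
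\end{proof}

The next lemma is the main building block. Inhibition can only subtract, so we store each power $u^j$ of $u=1/(1+\lambda)$ twice, as $1+u^j$ and as $1-u^j$.

\begin{lemma}[register]\label{lem:register}
Given finitely many monic polynomials in $\ZZ[\lambda]$, there are an integer $q\ge2$ and an acyclic weighted network with the following properties. Its solution $x(\lambda)$ is positive for all $\lambda\in\Lambda$. For each given polynomial $g$, there is a vector $c$ of nonnegative integers with
\[
1-c\cdot x(\lambda)=\widetilde g(\lambda),\qquad\text{where}\quad\widetilde g(\lambda)=\frac{g(\lambda)}{(\lambda+q)(\lambda+1)^{\deg g-1}} .
\]
\end{lemma}

\begin{proof}
Let $u=1/(1+\lambda)$. Expanding $g$ in powers of $\lambda+1$ gives
\[
g\,u^{\deg g-1}=\lambda+1+a_0+a_1u+\dots+a_Du^D
\]
with integers $a_j$, where one $D\geq1$ serves all the polynomials. Choose $q\ge2$ so that $c_0=q-1-a_0-\sum_{j\ge1}|a_j|$ is nonnegative for each of them.

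The nodes are $0$ and $j^+,j^-$ for $1\le j\le D$. Node $0$ has self-weight $q$, and the others have self-weight $1$. Node $1^\pm$ is inhibited by $0$ with weight $q-1\mp1$. Node $(j+1)^\pm$ is inhibited by $0$ with weight $q-2$, and by $j^\mp$ with weight $1$. Then
\begin{equation}\label{eq:register}
x_0=\frac1{\lambda+q},\qquad x_{j^\pm}=x_0(1\pm u^j)>0.
\end{equation}
Indeed, by induction the drive of $j^\pm$ is $x_0(\lambda+1\pm u^{j-1})$, which is positive.

Let $c$ have entry $c_0$ at node $0$. For $j\geq1$, give it entry $|a_j|$ at $j^-$ if $a_j>0$, and at $j^+$ if $a_j<0$. Then
\[
1-c\cdot x=x_0\Big(\lambda+q-c_0-\sum_{j\ge1}|a_j|+\sum_{j\ge1}a_ju^j\Big)=x_0\,g\,u^{\deg g-1}.\qedhere
\]
\end{proof}

A new node inhibited by the register with weights $c$ therefore has drive $\widetilde g$. The ratio $\widetilde g/g$ is continuous and positive on $[0,\frac12]$.

\begin{proof}[Proof of Theorem~\ref{thm:signs}(c)]
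Add to the register a node $k_l$ with drive $\widetilde g_l$ for each $l$, and apply Lemma~\ref{lem:lift}. Each $k_l$ remains a single node. Let $\sigma$ be the union of the other classes. The matrix $\lambda I+B_\sigma$ is block triangular, and the block of $V_i$ has determinant $\lambda^{3K_i-3}(\lambda^3+C_{ii}^3)$. So $\Delta^\sigma>0$ on $\Lambda$. The register values give a positive vector $x$ with $(\lambda I+B_\sigma)x=\one$. Cramer's rule yields $p_i^\sigma=\Delta^\sigma x_i>0$ for $i\in\sigma$, and the Schur complement formula yields
\[
p_{k_l}^\sigma=\Delta^\sigma\Big(1-\sum_{i\in\sigma}B_{k_li}x_i\Big)=\Delta^\sigma\,\widetilde g_l.\qedhere
\]
\end{proof}

An integer polynomial that changes sign at $\alpha$ does so at every real conjugate of $\alpha$. One more node lets us suppress the unwanted sign changes.

\begin{lemma}[gate]\label{lem:gate}
Let $U\subseteq\Lambda$ be a finite union of open intervals with pairwise disjoint closures. Let $f\in\ZZ[\lambda]$ be monic and squarefree, vanish at the endpoints of $U$ in $\Lambda$, and have no zero in $U$. There are an acyclic weighted network with solution $x(\lambda)$, nonnegative integer weights $c$, and $\kappa>0$, such that $h=1-c\cdot x$ satisfies
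\[
h\ge\kappa|f|\ \text{ on }U,\qquad h\le0\ \text{ on }\Lambda\setminus U.
\]
Moreover, $\supp x(\lambda)$ is the same for all $\lambda\in U$.
\end{lemma}

\begin{proof}
For any two disjoint compact subsets of $[0,\frac12]$, some monic integer polynomial is positive on the first and negative on the second. Indeed, Weierstrass approximation gives a rational polynomial $p$ with these signs. We then take $Kp+\lambda^{\deg p+1}$, for a large multiple $K$ of its denominators.

Surround the closures of the components of $U$ by pairwise disjoint compact intervals that are neighborhoods in $[0,\frac12]$ and contain no further zeros of $f$. Let $N$ be their union. Choose a monic $g\in\ZZ[\lambda]$ that, on each of these intervals, has the sign of $f$ on the corresponding component. The zeros of $f$ are simple, so $fg>0$ on $U$ and $fg\le0$ on $(N\cap\Lambda)\setminus U$. Choose also a monic $g_*\in\ZZ[\lambda]$ that is negative on $\overline U$ and positive on the closure of $[0,\frac12]\setminus N$.

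Take a register for $fg$ and $g_*$, and add a node with drive $\widetilde g_*$. Its value $[\widetilde g_*]_+/\lambda$ is zero on $U$, and is bounded below by a positive constant on $\Lambda\setminus N$. For a large integer $K$, the function
\[
h=\widetilde{fg}-K[\widetilde g_*]_+/\lambda
\]
has the required form and is nonpositive on $\Lambda\setminus U$. On $U$ it equals $\widetilde{fg}$, and $|g|$ is bounded away from zero there. For $\lambda\in U$ the active nodes are exactly those of the register.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:windows} (windows) and~\ref{thm:diagrams} (diagrams)}

\begin{proof}[Proof of Theorem~\ref{thm:windows}]
The implication $(2)\Rightarrow(1)$ is immediate.

$(1)\Rightarrow(3)$. Outside $E(G)$, the set $\sigma$ is a support exactly when all the polynomials $p_i^\sigma p_j^\sigma$ and $-p_i^\sigma p_k^\sigma$, for $i,j\in\sigma$ and $k\notin\sigma$, are positive. So at an endpoint $\alpha\in\Lambda$ of the window one of them, say $F$, changes sign. Since $\pm F$ is monic and integral, $\alpha$ is an algebraic integer, and its minimal polynomial divides $F$ to an odd power. Hence $F$ takes negative values arbitrarily near each real conjugate of $\alpha$. But $F\ge0$ on the open set $U$, so no conjugate lies in $U$.

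$(3)\Rightarrow(2)$. Let $f$ be the product of the distinct minimal polynomials of the endpoints in $\Lambda$, with $f=1$ if there are none. Apply Lemma~\ref{lem:gate} and add a node with drive $h$. The resulting network has a unique solution. Its support is constant on $U$, and contains the new node only for $\lambda\in U$. Lemma~\ref{lem:lift} gives a graph $G$ and a set $\sigma$ with $\{\lambda:\sigma\in\FP(G,\lambda)\}=U$.

To obtain an oriented graph, let $G'$ have nodes $(i,a)$ with $a\in\ZZ_3$, and an edge $(j,a)\to(i,a+1)$ whenever $j\to i$ in $G$. If $x$ has support $\sigma$ and satisfies \eqref{eq:A} for $G$, then $x'_{(i,a)}=x_i$ satisfies it for $G'$. If $x'$ has support $\sigma\times\ZZ_3$ and satisfies \eqref{eq:A} for $G'$, then its average over $a$ satisfies it for $G$. So $\sigma\times\ZZ_3\in\FP(G',\lambda)$ exactly when $\lambda\in U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diagrams}]
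The converse statement follows from Theorem~\ref{thm:signs}(a) and (b).

Let $f$ be the product of the distinct minimal polynomials of $\alpha_1,\dots,\alpha_{r-1}$. By subdividing intervals and repeating multisets, we may assume that these numbers are all the zeros of $f$ in $\Lambda$. Place side by side a register for $f^2$ and, for each $U_j=(\alpha_{j-1},\alpha_j)$, a gate with function $h_j$. Say that a new node is \emph{attached} to gate $j$ if it receives the weights $c$ of that gate. Its drive is then $h_j$ minus any further inhibition. For $\lambda\notin U_j$, all nodes attached to gate $j$ are silent. In the next two steps we fix $j$ and $\lambda\in U_j$, write $h=h_j(\lambda)>0$, and attach every new node to gate $j$.

\emph{Step 1: any odd number of solutions.} Let $S_1$ be a single node. Form $S_{\ell+2}$ from $S_\ell$ by adding two nodes $i,i'$ that inhibit each other with weight $1$, and letting $i$ inhibit every node of $S_\ell$ with weight $2$. The pair $(x_i,x_{i'})$ has exactly three possible values:
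\[
\Big(\frac h\lambda,0\Big),\qquad\Big(\frac h{1+\lambda},\frac h{1+\lambda}\Big),\qquad\Big(0,\frac h\lambda\Big).
\]
All nonzero entries exceed $h/2$. So $S_\ell$ is silenced in the first two cases and unaffected in the third. By induction, $S_\ell$ has exactly $\ell$ solutions. Their supports are distinct and independent of $\lambda\in U_j$, and their nonzero entries exceed $h/2$. We use $\ell=|\mathcal F_j|$, and match these supports $T$ with the members $F_{j,T}$ of $\mathcal F_j$.

\emph{Step 2: indicators.} For each node $i$ of $S_\ell$, add a node $\bar\imath$ inhibited by $i$ with weight $2$. Its value is $0$ if $i$ is active and $h/\lambda$ otherwise. For each $T$, add a node inhibited with weight $2$ by the nodes $i\in S_\ell\setminus T$ and by the nodes $\bar\imath$ with $i\in T$. Its value $\chi_{j,T}$ is $h/\lambda$ if the support in $S_\ell$ is $T$, and $0$ otherwise.

\emph{Step 3: marked nodes.} For each $o\in[m]$, add a node with drive
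\[
\widetilde{f^2}-K\sum_{(j,T):\ o\notin F_{j,T}}\chi_{j,T}.
\]
On $U_j$, the first term is positive and at most a constant times $|f|$, while $h_j/\lambda$ is at least a positive constant times $|f|$. So for a large integer $K$, node $o$ is active in the solution labeled $T$ exactly when $o\in F_{j,T}$.

The values of the nodes in Steps 2 and 3 are determined by those of earlier nodes. For $\lambda\in U_j$ the whole network thus has exactly $|\mathcal F_j|$ solutions, with distinct supports and the required intersections with $[m]$. Apply Lemma~\ref{lem:lift}, under which each marked node remains a single node.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regimes} (regimes)}

Since $p_k^\sigma=p_k^{\sigma\cup\{k\}}$, Theorem~\ref{thm:signs} shows that a regime is determined by the signs of the $p_i^\sigma$ with $i\in\sigma$. These have at most $\sum_\sigma|\sigma|(|\sigma|-1)=n(n-1)2^{n-2}$ zeros in total, which proves the upper bound. For the lower bound, we make exponentially many supports disappear at roots of different irreducible polynomials.

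\emph{The graph.} Let $N$ be large, let $m=\lceil9N/\log_2N\rceil$, and let $T_0,\dots,T_m\subseteq[N]$ be sets to be chosen later. Take the nodes $[N]$, three nodes $w,w',k$, and disjoint directed $3$-cycles $Z_1,\dots,Z_m$. Put $Z_0=\{k\}$. Add all edges
\[
[N]\to w\to w'\to[N],\qquad T_j\to Z_j\quad(0\le j\le m),
\]
and for $0\le j<m$ add edges from one fixed node of $Z_{j+1}$ to all of $Z_j$. This graph is oriented and has $N+3m+3$ nodes. Adding isolated nodes, we reach any large $n$ with $N=n-O(n/\log n)$.

\emph{The supports.} Fix $s\equiv4\pmod9$ with $|s-N/2|\le5$. For $S\subseteq[N]$ of size $s$, let $a_j=|S\cap T_j|$ and $\sigma_S=S\cup\{w,w'\}\cup Z_1\cup\dots\cup Z_m$. Call $S$ \emph{good} if
\begin{itemize}
\item[(i)] $|a_0/s-0.9|\le0.01$, and $|a_j/s-0.5|\le0.01$ for $j\ge1$;
\item[(ii)] $a_j\equiv2\pmod3$ for $j<m$, and $a_m\equiv0\pmod3$.
\end{itemize}
For $t\in[\frac12,1]$ put
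\[
\zeta=t+1,\qquad\phi=t^2-t+1,\qquad\gamma=\frac{\phi}{t^3+s},\qquad c_j=1-a_j\gamma .
\]
The equalities in \eqref{eq:A} for $\sigma_S$ are solved by
\[
x_i=\gamma\ \ (i\in S),\qquad x_w=\frac{t^2+s(1-t)}{t^3+s},\qquad x_{w'}=1-t\gamma,\qquad x_i=\xi_j\ \ (i\in Z_j,\ j\geq1),
\]
where $\xi_{m+1}=0$ and $\xi_j=(c_j-\xi_{j+1})/\zeta$.

Suppose that $S$ is good. We have $\frac34\le\phi\le1$. For large $N$, condition (i) puts $c_0$ within $0.02$ of $1-0.9\phi$, and the other $c_j$ within $0.02$ of $1-\phi/2$. So $0.48\le c_j\le0.645$ for $j\ge1$, and downward induction gives $0<\xi_j\le0.43$. Thus $x$ is positive on $\sigma_S$. Nodes of $[N]\setminus S$ receive $x_{w'}<1$, isolated nodes receive $0$, and $k$ receives $a_0\gamma+\xi_1$. Hence, for $\lambda\notin E(G)$,
\begin{equation}\label{eq:slack}
\sigma_S\in\FP(G,\lambda)\iff L_S(t)\ge0,\qquad\text{where}\quad L_S=c_0-\xi_1=\sum_{j=0}^m(-1)^jc_j\zeta^{-j}.
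\end{equation}
The function $L_S$ is within $0.06+o(1)$ of $1-0.9\phi-(1-\phi/2)/(t+2)$, which equals $3/40$ at $t=\frac12$ and $-1/15$ at $t=1$. So $L_S(\frac12)>0$, and $L_S$ has a smallest zero $\beta_S$ in $(\frac12,1)$.

\emph{Irreducibility.} Using $t^3+1=\zeta\phi$, we find that $P_S=(t^3+s)\zeta^mL_S$ equals
\[
\phi\cdot\Big(\zeta^{m+1}-\sum_{j=0}^{m-1}(-1)^j(a_j+1)\zeta^{m-j}-(-1)^ma_m\Big)+(s-1)\sum_{j=0}^m(-1)^j\zeta^{m-j}.
\]
As $\phi=\zeta^2-3\zeta+3$, this is a monic integer polynomial in $\zeta$, and it determines the vector $a(S)=(a_0,\dots,a_m)$. By (ii) and the choice of $s$, it is congruent to $\zeta^{m+3}$ modulo $3$, and its constant term is $\pm3$ modulo $9$. It is irreducible by Eisenstein's criterion. So $\beta_S$ is a simple zero, and good sets with different vectors $a(S)$ have different $\beta_S$.

Take one good set for each vector $a(S)$ that occurs. Choose a rational $t_S$ slightly above $\beta_S$, with $L_S(t_S)<0$ and below all the larger $\beta$'s. If $\beta_{S'}<\beta_S$, then \eqref{eq:slack} shows that $\sigma_S$ is a support at $t_{S'}$ but not at $t_S$. There are therefore at least as many regimes as vectors $a(S)$ with $S$ good.

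\emph{Choosing the $T_j$.} Independently put each element of $[N]$ in $T_0$ with probability $0.9$, and in each other $T_j$ with probability $\frac12$. For fixed $S$ the $a_j$ are independent binomial variables, and each satisfies its two conditions with probability tending to $\frac13$. So the number $X$ of good sets satisfies
\[
\mathbb EX\ge\binom Ns4^{-m-1}=2^{N-O(N/\log N)}.
\]
Let $Y$ count the pairs $S,S'$ with $|S\triangle S'|\ge N^{2/3}$ and $a(S)=a(S')$. For $j\ge1$, the difference $a_j(S)-a_j(S')$ is a shifted binomial variable with $|S\triangle S'|$ fair trials. It vanishes with probability at most $|S\triangle S'|^{-1/2}$. Hence $\mathbb EY\le4^NN^{-m/3}\le2^{-N}$.

Some outcome has $X-2^NY\ge\mathbb EX-1>0$. Since $X\le2^N$, that outcome has $Y=0$. Each vector $a(S)$ then comes from at most $(N+1)^{N^{2/3}}$ sets, so the good sets give at least $2^{N-O(N/\log N)}$ different vectors. \qed

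\section{Domination chains}\label{sec:chains}

\subsection{Proof of Theorem~\ref{thm:main} (graded domination)}\label{sec:mainproof}

We use two classical results. Gordan's theorem says that for a matrix $P$, either $Pw>0$ has a solution or $u^TP=0$ for some nonzero $u\ge0$, and not both \cite{Schrijver}. Its proof by Fourier--Motzkin elimination is valid over any ordered field. P\'olya's theorem for binary forms \cite{Polya}, applied after factoring out a power of $z$, says that if $p\in\RR[z]$ is positive on $(0,\infty)$, then $(1+z)^Np$ has nonnegative coefficients for all large $N$.

\begin{lemma}\label{lem:poly}
Let $P(z)$ be a matrix over $\RR[z]$. Suppose that for every $z>0$, some real vector $w$ satisfies $P(z)w>0$. Then there is a vector $w(z)$ over $\RR[z]$ such that every entry of $P(z)w(z)$ is a nonzero polynomial with nonnegative coefficients.
\end{lemma}

\begin{proof}
Let $Q(\tau)=(1-\tau)^eP(\tau/(1-\tau))$, where $e$ is the largest degree in $P$. We first find a polynomial vector $w$ with $Qw>0$ on $(0,1)$.

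Order the field $\RR(\tau)$ by the sign just to the right of $0$. A nonzero $u\ge0$ over this field with $u^TQ=0$ would contradict the hypothesis at small $\tau>0$. By Gordan's theorem, and after clearing denominators by a square, there is a polynomial vector $w_0$ with $Qw_0>0$ just to the right of $0$. In the same way we get $w_1$ just to the left of $1$. Near each point of $(0,1)$, a constant vector works. A partition of unity now gives a continuous vector function $\omega$ on $[0,1]$, equal to $w_0$ near $0$ and to $w_1$ near $1$, with $Q\omega>0$ on $(0,1)$.

Near the endpoints, the entries of $Q\omega$ are nonzero polynomials. So $Q\omega\ge c\rho\one$ for some $c>0$, where $\rho=\tau^L(1-\tau)^L$ and $L$ is large. Choose a polynomial vector $h$ congruent to $w_0$ modulo $\tau^L$ and to $w_1$ modulo $(1-\tau)^L$. Then $(\omega-h)/\rho$ extends continuously to $[0,1]$. If the polynomial vector $g$ approximates it closely enough, then $w=h+\rho g$ satisfies $|Q(w-\omega)|\le\frac c2\rho\one$ entrywise. Thus $Qw>0$ on $(0,1)$.

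Finally, substitute $\tau=z/(1+z)$, multiply $w$ by a high power of $1+z$, and apply P\'olya's theorem to each entry of $Pw$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a domination chain, put $y(z)=\sum_ay^az^a$ and $v_i(z)=\sum_av_i^az^a$, so that $v_i(z)=(y(z)^TM(z))_i$ for $i\in\sigma$. Let $x$ be a $\sigma$-solution of $M(z)$, and let $\nu$ be the common value of $M(z)x$ on $\sigma$. Since $y(z)$ has sum zero,
\[
\sum_{i\in\sigma}v_i(z)x_i=y(z)^TM(z)x=\sum_{k\notin\sigma}y_k(z)\big((M(z)x)_k-\nu\big)\le0 .
\]
The left side is positive if $x$ is full, and also if the chain is strict. This proves (a) and one direction of (b).

Now let $\sigma$ be excluded. Let $R(z)$ have rows indexed by $(j,k)\in\sigma\times[n]$, columns indexed by $i\in\sigma$, and entries $M(z)_{ki}-M(z)_{ji}$. For each $z>0$, no nonzero $x\ge0$ satisfies $R(z)x\le0$. By Gordan's theorem, the matrix
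\[
P(z)=\begin{pmatrix}I\\ R(z)^T\end{pmatrix}
\]
satisfies the hypothesis of Lemma~\ref{lem:poly}. So there is $w(z)$ such that all entries of $w$ and of $R^Tw$ are nonzero polynomials with nonnegative coefficients. The coefficient vectors of $y(z)=\sum_{j,k}w_{jk}(z)(e_k-e_j)$ form a strict domination chain, because $(y^TM)_i=(R^Tw)_i$ for $i\in\sigma$. This proves (b).

For (c), a balance chain gives the strict $\sigma$-solutions $\sum_ax^az^a$. Conversely, let $x(z)$ be a continuous family of strict $\sigma$-solutions. We identify vectors indexed by $\sigma$ with their extensions by zero. The vectors $\xi\in\RR[z]^\sigma$ for which $M\xi$ is constant on $\sigma$ form the kernel of a map of free modules over a principal ideal domain. This kernel is therefore a free direct summand. Let the columns of $K(z)$ be a basis of it, and let $H(z)$ be a polynomial left inverse of $K(z)$. For all but finitely many $z>0$, the columns of $K(z)$ span the real solution space of the same equations, and then
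\[
x(z)=K(z)H(z)x(z).
\]
By continuity this holds for all $z>0$.

Fix $j\in\sigma$, and let $P(z)$ be the matrix that sends $w$ to the list
\[
(Kw)_i\quad(i\in\sigma),\qquad\qquad(MKw)_j-(MKw)_k\quad(k\notin\sigma).
\]
The vector $w=H(z)x(z)$ satisfies $P(z)w>0$. Lemma~\ref{lem:poly} gives a polynomial vector $w(z)$, and the coefficient vectors of $K(z)w(z)$ form a balance chain.

Lastly, fix the order of a chain and which of its inequalities are strict. The conditions then form a homogeneous system of linear equations and inequalities. If the system is rational and has a real solution, it has a rational solution and hence an integral one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:order} (order)}\label{sec:order}

Let $\mu=\lambda+1$, $u=1/\mu$ and $g=\mu^D(\mu^2-2)^2+1$, with $D$ large. Then
\[
g\,u^{\deg g-1}=\mu-4u+4u^3+u^{D+3},
\]
so Lemma~\ref{lem:register} applies with $q=10$, and all weights are at most $10$. The graph in the proof of Theorem~\ref{thm:signs}(c) has node set $\sigma\sqcup\{k\}$ of size $\Theta(D)$. Since $g>0$ on $\Lambda$, the unique solution of \eqref{eq:B} has $x_k>0$. By Lemma~\ref{lem:basic}, $\sigma$ is excluded.

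On the circle $|\mu-\sqrt2|=2^{-D/4}$, the quantity $|\mu^D(\mu^2-2)^2|$ tends uniformly to $8$ as $D\to\infty$. By Rouch\'e's theorem, $g$ has a complex zero $\lambda_0$ within $2^{-D/4}$ of $\sqrt2-1$. The number $z_0=1/\lambda_0-2$ is within $O(2^{-D/4})$ of $\sqrt2-1$, so $|\arg z_0|=O(2^{-D/4})$.

Let $\xi$ be the vector given on $\sigma$ by the formulas \eqref{eq:register} at $\lambda_0$, with $\xi_k=0$. Then $(\lambda_0I+B)\xi=\one-\widetilde g(\lambda_0)e_k=\one$, so $M(z_0)\xi$ is a constant vector by \eqref{eq:three}. Any domination chain, of order $d$ say, therefore satisfies
\begin{equation}\label{eq:zero}
\sum_{i\in\sigma}v_i(z_0)\,(\lambda_0+q)\xi_i=0 .
\end{equation}
Each $(\lambda_0+q)\xi_i$ is $1$ or $1\pm u^j$ with $|u|<0.8$, so it is nonzero and its argument is less than $\pi/3$ in absolute value. The $v_i$ have nonnegative coefficients and degree at most $d+1$, and are not all zero. If $(d+1)|\arg z_0|\le\pi/6$, the left side of \eqref{eq:zero} has positive real part, a contradiction. Hence $d=\Omega(2^{D/4})$. \qed

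\begin{example}[strictness is needed]\label{ex:touch}
Use the same construction with $g=(\lambda-1)(\mu^2-2)^2$, which is nonpositive on $\Lambda$. For every $\lambda\in\Lambda$, the set $\sigma$ is a support and $\sigma\cup\{k\}$ is not. But the drive of $k$ vanishes at $\lambda=\sqrt2-1$, so $\sigma$ is not persistent and has no balance chain.

Nor does $\sigma\cup\{k\}$ have a domination chain. Extend the register values by $\xi_k=\widetilde g/\lambda$, so that $(\lambda I+B)\xi=\one$. A chain would give $\sum_iv_i\xi_i=0$ identically. Evaluating at $\lambda=\sqrt2-1$ forces the polynomials $v_i$ with $i\in\sigma$ to be zero, and then $v_k$ is zero as well.
\end{example}

\section{Discussion}

Graphical domination and uniform in-degree are order-zero cases of two graded rules, and these rules account for all excluded and all persistent sets of a CTLN. Low orders already settle cases that previously required determinants. By Proposition~\ref{prop:order}, however, a search through chains is not an efficient method in the worst case.

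For supports that depend on the parameters, the sign conditions impose arithmetic restrictions, and Theorems~\ref{thm:windows} and~\ref{thm:diagrams} show that there are no others on windows, and none besides parity on diagrams. Two questions remain open. Does every window occur in a tournament? Does Theorem~\ref{thm:diagrams} hold for oriented graphs? The threefold cover used for windows preserves a chosen support, but may create others. Finally, all our results concern the existence of fixed points. We make no claims about their stability or about other attractors.

\end{document}
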